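# Pointwise Convergence of Regularized Mean-Variance Portfolios in Regular Markets, with a Sharp Rate for Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of the continuous-time mean-variance problem in a Brownian market with bounded random coefficients, possibly degenerate volatility, and closed convex constraints $u_t\in K_t(\omega)$. Zhang and Li showed that, if an optimal portfolio exists, the regularized portfolios $u^\varepsilon$ converge in $\mathbb H^2$ to the optimizer $u^\dagger$ of least norm. Under the same existence hypothesis we prove that $u^\varepsilon_t(\omega)\to u^\dagger_t(\omega)$ almost everywhere on the *regular set*, where the optimal adjoint process or a state-price density is nonzero. This set has full measure if, for instance, there is an equivalent martingale measure with square-integrable density. For polyhedral constraints the error on this set is $o(\sqrt\varepsilon)$, with no source condition and no lower bound on the volatility. This rate is optimal, and it holds although the $\mathbb H^2$ error can decay arbitrarily slowly. Off the regular set, an example with unbounded constraints diverges on a set of positive measure.

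For a bounded market price of risk we also prove a maximal inequality. It is complemented by an $\mathbb H^2$ error bound of order $\varepsilon$ when the volatility is constant and the constraints are polyhedra with fixed normals. Finally, for polyhedral constraints in a regular market with finite value, we remove the existence hypothesis: $u^\varepsilon$ converges in measure to a portfolio that attains the optimal value but need not be square integrable.

**AMS subject classifications:** 93E20, 91G10, 60H30, 47A52.

**Keywords:** Mean-variance portfolio selection; Tikhonov regularization; almost everywhere convergence; convergence rate; degenerate volatility.

## 1 Introduction

A mean-variance investor evaluates a portfolio only through its terminal wealth. If some assets are redundant, many portfolios are optimal. If some volatilities approach zero, there may be no square-integrable optimizer. Adding the penalty $\frac\varepsilon2\mathbb E\int_0^T|u_t|^2dt$ removes both difficulties and gives a unique portfolio $u^\varepsilon$. One then needs to know how $u^\varepsilon$ behaves as $\varepsilon\downarrow0$.

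The main result of Zhang and Li [16, Theorems 4.7 and 4.14] concerns bounded random coefficients, convex constraints and arbitrary degeneracy. If the set $S$ of optimizers is nonempty, then $u^\varepsilon$ converges in $\mathbb H^2$ to the element $u^\dagger\in S$ of least norm. The theorem gives no rate, does not say whether the position held at a given time in a given scenario converges, and does not apply when $S=\varnothing$. This paper addresses these three questions.

The linear-quadratic (LQ) treatment of the problem goes back to Zhou and Li [17]. Hu and Zhou [7] treated cone constraints with random coefficients, and Labbé and Heunis [8] and Czichowsky and Schweizer [3] treated convex constraints by duality. For unconstrained stochastic LQ problems, Sun, Li and Yong [12] characterized solvability through a vanishing control penalty. F. Zhang, Yang and Meng [15, Proposition 5.2] recently extended this to random coefficients: the penalized controls converge strongly if an optimizer exists, and their norms diverge otherwise. These convergence results are qualitative. Rates for constrained Tikhonov regularization are known under source conditions or measure conditions on the switching function, which are partly necessary as well; see Neubauer [9] and von Daniels [13]. We are not aware of an earlier pointwise rate for the present problem.

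We assume throughout that the constraints are pointwise, closed and convex, and that the optimal value is finite. Let $Y^*$ be the limiting adjoint process and $\rho$ a square-integrable state-price density, possibly zero. Put $\mathcal R=\{Y^*\ne0\}\cup\{\rho\ne0\}$, and call the market *regular* if one of these two processes never vanishes. Proposition 3.4 gives three sufficient conditions, two of which allow arbitrage in the unconstrained market. Our results are as follows.

- First, if $S\neq\varnothing$, then $u^\varepsilon\to u^\dagger$ almost everywhere on $\mathcal R$. If the constraints are polyhedra, such as random boxes or $\mathbb R^m_+$, then almost everywhere on $\mathcal R$ (Theorem 4.3)
$$|u^\varepsilon_t-u^\dagger_t|=o(\sqrt\varepsilon),\qquad \int_0^1|u^\varepsilon_t-u^\dagger_t|^2\,\frac{d\varepsilon}{\varepsilon^2}<\infty. \tag{1.1}$$
- Second, both statements in (1.1) are optimal (Proposition 5.1). Polyhedrality cannot be dropped from the rate (Example 5.2), and the restriction to $\mathcal R$ cannot be dropped from the convergence (Theorem 5.3).
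- Third, if $S\neq\varnothing$ and the market price of risk is bounded, then $\sup_{\varepsilon>0}|u^\varepsilon|\in\mathbb H^2$. If, moreover, the least-norm allocation is Lipschitz in the risk exposure, we obtain explicit $\mathbb H^2$ rates (Theorem 4.5).
- Finally, for polyhedral constraints in a regular market, $u^\varepsilon$ converges in measure to a generalized optimal portfolio even when $S=\varnothing$ (Theorem 4.7).

The proof of (1.1) starts from an energy inequality for the curve $\varepsilon\mapsto X^\varepsilon_T$ of terminal wealths. The main step transfers it to the drift and volatility of wealth at almost every point of $\mathcal R$. On $\{Y^*\neq0\}$ we do this by using the regularized adjoint process as an approximate state-price density for the direction $\partial_\varepsilon u^\varepsilon$.

Several ingredients are borrowed. Differentiating the Tikhonov curve is classical [1]. Controlling a supremum over a parameter by a square function follows Stein [11]. Lipschitz continuity of projections onto moving polyhedra is due to Yen [14]. The divergence example adapts the Ulyanov–Olevskii rearrangement of the Haar system [10].

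Our setting is narrower than that of [16] in two respects: we treat one wealth account, and we do not allow constraints that couple different times or scenarios. The divergence example uses unbounded constraints. We do not know whether divergence off $\mathcal R$ can occur for uniformly bounded boxes.

**One-risky-asset example.** Consider a long-only asset with deterministic volatility $\sigma_t\in(0,1]$ and excess return $\sigma_t^2$. The penalty changes the position by an amount of order one at the times when $\sigma_t^2\le\varepsilon$. The measure of these times can tend to zero arbitrarily slowly, so there is no general $\mathbb H^2$ rate. But each fixed time eventually leaves this set. After that, the other times affect it only through wealth, which they perturb by $o(\sqrt\varepsilon)$. Section 5 shows that this perturbation does appear in later positions.

Section 2 fixes notation. Section 3 introduces the market and the regular set. Section 4 proves the convergence theorems, and Section 5 shows their sharpness. Section 6 concludes, and the appendix contains two deferred proofs.

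## 2 Preliminaries

### 2.1 Notation

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and take all martingales continuous. Unless another measure is indicated, "a.e." and "in measure" refer to $\mu=dt\otimes d\mathbb P$.

The space $\mathbb H^2$ consists of the predictable processes in $L^2(\mu)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. The space $\mathbb S^2$ consists of the continuous adapted processes with square-integrable supremum. The Euclidean inner product is $\langle\cdot,\cdot\rangle$. A polyhedron is a finite intersection of closed half-spaces, possibly the whole space. A dot denotes differentiation in $\varepsilon$.

### 2.2 Curves in $L^2$

A locally Lipschitz curve $\varepsilon\mapsto f^\varepsilon$ from $(0,\infty)$ into the $L^2$ space of a finite measure is differentiable at almost every $\varepsilon$ and is the integral of its derivative. Choose $\dot f$ jointly measurable. By Fubini's theorem, $f^1+\int_1^\varepsilon\dot f^s\,ds$ is a version of $f^\varepsilon$ that is locally absolutely continuous in $\varepsilon$ at almost every point. Pointwise statements always refer to this version. Any two versions continuous in $\varepsilon$ agree outside one null set.

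A locally absolutely continuous $g:(0,1]\to\mathbb R^k$ has *finite energy* if $\int_0^1|\dot g|^2d\varepsilon<\infty$. Then $g(0+)$ exists, and the Cauchy–Schwarz and Hardy inequalities give
$$|g(\varepsilon)-g(0+)|^2\le\varepsilon\int_0^\varepsilon|\dot g|^2ds=o(\varepsilon),\qquad \int_0^1|g(\varepsilon)-g(0+)|^2\frac{d\varepsilon}{\varepsilon^2}\le4\int_0^1|\dot g|^2d\varepsilon. \tag{2.1}$$

## 3 Market, adjoint processes, and the regular set

A portfolio $u$, with values in $\mathbb R^m$, generates the wealth
$$dX^u_t=(r_tX^u_t+B_t^\top u_t)\,dt+u_t^\top\sigma_t\,dW_t,\qquad X^u_0=x_0. \tag{3.1}$$
For $\lambda>0$ put
$$J(u)=\frac\lambda2\operatorname{Var}(X^u_T)-\mathbb EX^u_T,\qquad \mathcal U_{ad}=\{u\in\mathbb H^2:u_t\in K_t\text{ a.e.}\}.$$
The following assumption is in force throughout.

**(A)** The processes $r,B,\sigma$ are bounded and predictable. Each $K_t(\omega)\subset\mathbb R^m$ is nonempty, closed and convex, and $\operatorname{Proj}_{K_t}(v)$ is predictable for every $v\in\mathbb R^m$. The set $\mathcal U_{ad}$ is nonempty, and $J^*:=\inf_{\mathcal U_{ad}}J>-\infty$.

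Let $S$ be the set of minimizers of $J$ on $\mathcal U_{ad}$. It is nonempty if the sets $K_t$ are uniformly bounded. For $\varepsilon>0$, let $u^\varepsilon$ be the unique minimizer of $J+\frac\varepsilon2\|\cdot\|^2$ on $\mathcal U_{ad}$, and let $X^\varepsilon$ be its wealth. By [16, Theorem 4.14 and its proof], if $S\ne\varnothing$ and $u^\dagger$ is its element of least norm, then
$$\|u^\varepsilon\|\le\|u^\dagger\|,\qquad \lim_{\varepsilon\downarrow0}\|u^\varepsilon-u^\dagger\|=0. \tag{3.2}$$

For $q\in\mathbb H^2$, let $x^q$ solve (3.1) with control $q$ and initial value zero. The map $\mathcal Lq=x^q_T$ is bounded from $\mathbb H^2$ to $L^2$. Define the *exposure* and the *least-norm allocation* by
$$A_tv=(B_t^\top v,\sigma_t^\top v)\in\mathbb R^{1+d},\qquad \Lambda_t(w)=\arg\min\{|v|:v\in K_t,\ A_tv=w\},\quad w\in A_tK_t.$$

### 3.1 Duality and optimality

An *adjoint pair* is a solution $(\eta,\zeta)\in\mathbb S^2\times\mathbb H^2$ of $d\eta_t=-r_t\eta_t\,dt+\zeta_t^\top dW_t$. Each $\eta_T\in L^2$ determines exactly one such pair, and $\|(\eta,\zeta)\|\le C\|\eta_T\|_{L^2}$ with $C=C(T,\|r\|_\infty)$; see [6]. Itô's formula gives
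$$\eta_tx^q_t=\int_0^t\langle B_s\eta_s+\sigma_s\zeta_s,q_s\rangle\,ds+N_t,\qquad N_t=\int_0^t(\eta_s\sigma_s^\top q_s+x^q_s\zeta_s)^\top dW_s. \tag{3.3}$$
The other two terms have integrable suprema, so $N$ is a uniformly integrable martingale. In particular, $\mathbb E[\eta_T\mathcal Lq]=(B\eta+\sigma\zeta,q)$.

The next lemma is the optimality system of [16], stated for general $K_t$.

**Lemma 3.1.** *Let $\varepsilon\ge0$ and $u\in\mathcal U_{ad}$. Let $(Y,Z)$ be the adjoint pair with $Y_T=\lambda(X^u_T-\mathbb EX^u_T)-1$, and put $G=BY+\sigma Z$. Then $u$ minimizes $J+\frac\varepsilon2\|\cdot\|^2$ on $\mathcal U_{ad}$ if and only if, a.e.,*
$$\langle G_t+\varepsilon u_t,v-u_t\rangle\ge0\qquad\text{for all }v\in K_t. \tag{3.4}$$

**Proof.** By (3.3),
$$J(u+q)-J(u)=(G,q)+\tfrac\lambda2\operatorname{Var}(\mathcal Lq). \tag{3.5}$$
Hence optimality is equivalent to $(G+\varepsilon u,v-u)\ge0$ for all $v\in\mathcal U_{ad}$, and this follows from (3.4). Conversely, $v=\operatorname{Proj}_K(u-G-\varepsilon u)$ is admissible and satisfies $\langle G+\varepsilon u,v-u\rangle\le-|v-u|^2$. Optimality therefore forces $v=u$, which is (3.4). ∎

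Write $\pi^\varepsilon=(Y^\varepsilon,Z^\varepsilon)$ and $G^\varepsilon=A^\top\pi^\varepsilon$ for the processes associated with $u^\varepsilon$. Restricting (3.4) to those $v$ with $A_tv=A_tu^\varepsilon_t$ gives
$$u^\varepsilon_t=\Lambda_t(A_tu^\varepsilon_t)\quad\text{a.e.} \tag{3.6}$$

**Lemma 3.2.** *As $\varepsilon\downarrow0$, $X^\varepsilon_T$ converges in $L^2$ to some $\xi^*$ with $\frac\lambda2\operatorname{Var}(\xi^*)-\mathbb E\xi^*=J^*$. Let $\pi^*=(Y^*,Z^*)$ be the adjoint pair with $Y^*_T=\lambda(\xi^*-\mathbb E\xi^*)-1$. Then $\pi^\varepsilon\to\pi^*$ in $\mathbb H^2$, and*
$$\mathbb E[Y^*_T(X^u_T-\xi^*)]\ge0\qquad\text{for all }u\in\mathcal U_{ad}. \tag{3.7}$$

**Proof.** For every admissible $u$ we have $J(u^\varepsilon)\le J(u)+\frac\varepsilon2\|u\|^2$. Thus $J(u^\varepsilon)\to J^*$. Evaluating $J$ at the midpoint of $u^\varepsilon$ and $u^\delta$ gives
$$\tfrac\lambda8\operatorname{Var}(X^\varepsilon_T-X^\delta_T)\le\tfrac12\big(J(u^\varepsilon)+J(u^\delta)\big)-J^*\longrightarrow0.$$
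The centered terminal wealths therefore converge. So do the means $\frac\lambda2\operatorname{Var}(X^\varepsilon_T)-J(u^\varepsilon)$, and hence the adjoint pairs. Finally, by (3.3) and (3.4),
$$\mathbb E[Y^\varepsilon_T(X^u_T-X^\varepsilon_T)]\ge-\varepsilon(u^\varepsilon,u-u^\varepsilon)\ge-\tfrac\varepsilon4\|u\|^2.$$
Letting $\varepsilon\downarrow0$ proves (3.7). ∎

If $S\neq\varnothing$, then $\pi^*$ is the adjoint pair of $u^\dagger$, by (3.2).

### 3.2 The regular set

**Definition 3.3.** Fix an adjoint pair $(\rho,\zeta^\rho)$ with $B\rho+\sigma\zeta^\rho=0$ a.e. The zero pair is allowed. The *regular set* is
$$\mathcal R=\{(t,\omega):Y^*_t\ne0\ \text{ or }\ \rho_t\ne0\}.$$
The market is *regular* if one of the processes $Y^*,\rho$ almost surely has no zero in $[0,T]$.

**Proposition 3.4.** *In each of the following cases the market is regular, for a suitable choice of $\rho$.*

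*(a) $B=\sigma\theta$, where $\theta$ is predictable, $\int_0^T|\theta_t|^2dt<\infty$ a.s., and $\mathcal E(-\int\theta^\top dW)$ is a square-integrable martingale. This includes every bounded $\theta$.*

*(b) The rate $r$ is deterministic, and there are a constant $\kappa\geq 0$ and a portfolio $\bar u\in\mathcal U_{ad}$ with deterministic terminal wealth such that, a.e.,*
$$B_t^\top(v-\bar u_t)\le\kappa|\sigma_t^\top(v-\bar u_t)|\qquad\text{for all }v\in K_t.$$

*(c) The data $r,B,\sigma,K$ are constant, and $K$ is a polyhedron that meets $\ker\sigma^\top$.*

With $\bar u=0$, condition (b) bounds only the Sharpe ratios of permitted positions. Condition (c) covers every constant market whose polyhedral constraint contains $0$.

**Proof.** For (a), take $\rho_t=e^{-\int_0^tr_sds}\mathcal E(-\int\theta^\top dW)_t$ and $\zeta^\rho=-\rho\theta$. We prove (b) in two steps and then deduce (c). The argument is modeled on the positivity of the variance-optimal martingale measure for continuous prices [5].

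**Step 1: A reverse Hölder inequality.** Put $\beta_t=\exp\int_t^Tr_sds$ and $q=u^\varepsilon-\bar u$. Since $X^{\bar u}_T$ is deterministic, $Y^\varepsilon_T=\lambda(x^q_T-c)$ for a constant $c$. The process $\chi=x^q-c/\beta$ solves the wealth equation with control $q$, and $\lambda\chi_T=Y^\varepsilon_T$. By (3.4), $\langle G^\varepsilon,q\rangle\le\varepsilon|\bar u|^2/4$. The computation in (3.3) then gives
$$\mathbb E_t|Y^\varepsilon_T|^2\le\lambda Y^\varepsilon_t\chi_t+\frac{\lambda\varepsilon}4\,\mathbb E_t\int_0^T|\bar u_s|^2ds.$$
Let $\vartheta=\kappa\sigma^\top q/|\sigma^\top q|$, with $0/0=0$. Under the measure with density $\mathcal E(-\int\vartheta^\top dW)_T$, the process $\beta\chi$ has nonpositive drift and integrable supremum. It is therefore a supermartingale, and Cauchy–Schwarz gives
$$\lambda\chi_t\ge-C\big(\mathbb E_t|Y^\varepsilon_T|^2\big)^{1/2},\qquad C=e^{\kappa^2T/2+T\|r\|_\infty}.$$
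Combine the two bounds on $\{Y^\varepsilon_t<0\}$ and let $\varepsilon\downarrow0$. We obtain
$$\mathbb E_t|Y^*_T|^2\le C^2|Y^*_t|^2\quad\text{on }\{Y^*_t<0\}. \tag{3.8}$$
By continuity, this holds almost surely for all $t$ simultaneously.

**Step 2: Absence of zeros.** We have $Y^*_t=\beta_t\mathbb E_tY^*_T$, so $Y^*_0=-\beta_0<0$. Let $\tau$ be the first zero of $Y^*$. For $t<\tau$, (3.8) and Cauchy–Schwarz give $\mathbb P(Y^*_T\ne0\,|\,\mathcal F_t)\ge(C\beta_t)^{-2}$. On $\{\tau\le T\}$, let $t\uparrow\tau$. Then $\mathbb P(Y^*_T\ne0\,|\,\mathcal F_\tau)>0$, whereas (3.8) gives $\mathbb E_\tau|Y^*_T|^2=0$. Hence $\mathbb P(\tau\le T)=0$.

**Step 3: Constant data.** Constant portfolios in $K\cap\ker\sigma^\top$ have deterministic terminal wealth. Since $J^*>-\infty$, the linear program $\max\{B^\top v:v\in K,\ \sigma^\top v=0\}$ is bounded and has a solution $\bar u$. Its Lagrange multiplier $\theta$ satisfies $B^\top(v-\bar u)\le\theta^\top\sigma^\top(v-\bar u)$ on $K$. Thus (b) applies. ∎

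In case (a), the condition $J^*>-\infty$ is automatic. Indeed, $\mathbb E[\rho_TX^u_T]=x_0$ implies $|\mathbb EX^u_T|\le C(1+\operatorname{Var}(X^u_T)^{1/2})$.

## 4 The regularization path and its limit

We begin with two estimates. The first controls terminal wealth along the path $\varepsilon\mapsto u^\varepsilon$. The second recovers exposures from terminal wealth.

**Lemma 4.1.** *Let $S\ne\varnothing$. The curve $\varepsilon\mapsto u^\varepsilon$ is locally Lipschitz from $(0,\infty)$ to $\mathbb H^2$. For almost every $\varepsilon$,*
$$\langle G^\varepsilon+\varepsilon u^\varepsilon,\dot u^\varepsilon\rangle=0\ \text{ a.e.},\qquad \lambda\operatorname{Var}(\mathcal L\dot u^\varepsilon)+\varepsilon\|\dot u^\varepsilon\|^2\le-(u^\varepsilon,\dot u^\varepsilon). \tag{4.1}$$
*Moreover,*
$$\int_0^\infty\Big(\lambda\operatorname{Var}(\mathcal L\dot u^\varepsilon)+\varepsilon\|\dot u^\varepsilon\|^2\Big)d\varepsilon\le\tfrac12\|u^\dagger\|^2,\qquad \int_0^1\mathbb E|\mathcal L\dot u^\varepsilon|^2d\varepsilon<\infty. \tag{4.2}$$

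**Proof.** Put $u^0=u^\dagger$. For $\varepsilon,\delta\ge0$ let $q=u^\delta-u^\varepsilon$. Add the inequalities (3.4) for $u^\varepsilon$ and $u^\delta$, and use $(G^\delta-G^\varepsilon,q)=\lambda\operatorname{Var}(\mathcal Lq)$. This gives
$$\lambda\operatorname{Var}(\mathcal Lq)+\delta\|q\|^2\le(\varepsilon-\delta)(u^\varepsilon,q). \tag{4.3}$$
Hence $\delta\|q\|\le|\delta-\varepsilon|\,\|u^\dagger\|$, and the curve is locally Lipschitz.

Let $\varepsilon$ be a point of differentiability. Divide $\langle G^\varepsilon+\varepsilon u^\varepsilon,q\rangle\ge0$ by $\delta-\varepsilon$ and take limits in $L^1(\mu)$ from both sides. This proves the identity in (4.1). Dividing (4.3) by $(\delta-\varepsilon)^2$ proves the inequality. Its right side is $-\frac12\frac d{d\varepsilon}\|u^\varepsilon\|^2$, so integration gives the first bound in (4.2).

By (3.3), the identity in (4.1) implies
$$\mathbb E\mathcal L\dot u^\varepsilon=\lambda\operatorname{Cov}(X^\varepsilon_T,\mathcal L\dot u^\varepsilon)+\varepsilon(u^\varepsilon,\dot u^\varepsilon).$$
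Since $\|u^\varepsilon\|$ and $\operatorname{Var}(X^\varepsilon_T)$ are bounded, the second bound in (4.2) follows from the first. ∎

**Lemma 4.2.** *Let $(\eta,\zeta)$ be an adjoint pair and $q\in\mathbb H^2$. Suppose that $|\langle B\eta+\sigma\zeta,q\rangle|\le ab$ a.e. for nonnegative scalar processes $a,b\in\mathbb H^2$. Let $n\ge1$, and let $\tau\le T$ be a stopping time such that*
$$\mathbb E_t\Big[\eta_T^2+\int_0^Ta_s^2\,ds\Big]\le n\qquad\text{for }t\le\tau.$$
*Let $D$ be a predictable set on which, a.e., $t\le\tau$, $|\eta_t|\ge1/n$, $|\zeta_t|\le n$ and $a_t\le n$. Then*
$$\|\mathbf 1_DAq\|^2\le C(n,T)\big(\mathbb E|\mathcal Lq|^2+\|b\|^2\big).$$

**Proof.** Write $x=x^q$, $z=\sigma^\top q$, $g=\langle B\eta+\sigma\zeta,q\rangle$ and $\Theta=x_T^2+\int_0^Tb_s^2ds$. By (3.3),
$$N_t=\mathbb E_t\Big[\eta_Tx_T-\int_0^Tg_s\,ds\Big],\qquad \eta_tx_t=\mathbb E_t\Big[\eta_Tx_T-\int_t^Tg_s\,ds\Big].$$
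For $t\le\tau$, conditional Cauchy–Schwarz bounds the square of each expression by $n\,\mathbb E_t\Theta$. Therefore
$$\mathbb E\int_0^\tau|\eta z+x\zeta|^2dt=\mathbb EN_\tau^2\le n\,\mathbb E\Theta,\qquad \|\mathbf 1_Dx\|^2\le n^3T\,\mathbb E\Theta.$$
On $D$ we have $|z|\le n|\eta z+x\zeta|+n^2|x|$. Since $\eta B^\top q=g-\zeta^\top z$, we also have $|B^\top q|\le n^2(b+|z|)$ there. These bounds prove the lemma. ∎

### 4.1 Pointwise convergence and its rate

**Theorem 4.3.** *Assume (A) and $S\ne\varnothing$. At almost every $(t,\omega)\in\mathcal R$ the following hold.*

*(i) The curve $\varepsilon\mapsto A_tu^\varepsilon_t$ has finite energy, and $|A_t(u^\varepsilon_t-u^\dagger_t)|=o(\sqrt\varepsilon)$.*

*(ii) $u^\varepsilon_t\to u^\dagger_t$ as $\varepsilon\downarrow0$, and $u^\dagger_t=\Lambda_t(A_tu^\dagger_t)$.*

*(iii) If $K_t(\omega)$ is a polyhedron, then $\varepsilon\mapsto u^\varepsilon_t$ has finite energy. In particular,*
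$$|u^\varepsilon_t-u^\dagger_t|=o(\sqrt\varepsilon),\qquad \int_0^1|u^\varepsilon_t-u^\dagger_t|^2\,\frac{d\varepsilon}{\varepsilon^2}<\infty.$$

*In a regular market these statements hold a.e. on $[0,T]\times\Omega$.*

**Proof.** The proof has five steps.

**Step 1: The adjoint curve.** The pair $\pi^\varepsilon$ is a continuous affine function of $u^\varepsilon$. Its derivative is the adjoint pair with terminal value $\lambda(\mathcal L\dot u^\varepsilon-\mathbb E\mathcal L\dot u^\varepsilon)$. Hence
$$\mathbb E|\dot Y^\varepsilon_T|^2+\|\dot\pi^\varepsilon\|^2\le C\lambda^2\operatorname{Var}(\mathcal L\dot u^\varepsilon). \tag{4.4}$$
By (4.2) and Fubini's theorem, $\sup_{\varepsilon\le1}|Y^\varepsilon_T|\in L^2$, and $\varepsilon\mapsto\pi^\varepsilon_t$ has finite energy a.e. Lemma 3.2 identifies its limit. By (2.1),
$$|\pi^\varepsilon_t-\pi^*_t|=o(\sqrt\varepsilon)\quad\text{a.e.} \tag{4.5}$$

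**Step 2: Exposures on $\{Y^*\ne0\}$.** Put
$$a_t=|u^1_t|+\Big(\int_0^1s|\dot u^s_t|^2ds\Big)^{1/2},$$
where $u^1$ is the regularized portfolio for $\varepsilon=1$. By (4.2), $a\in\mathbb H^2$. Cauchy–Schwarz and $\varepsilon\log(1/\varepsilon)\le1$ give $\sqrt\varepsilon\,|u^\varepsilon_t|\le a_t$ for $\varepsilon\le1$. Thus (4.1) yields, for almost every $\varepsilon\le1$,
$$|\langle G^\varepsilon,\dot u^\varepsilon\rangle|=\varepsilon|\langle u^\varepsilon,\dot u^\varepsilon\rangle|\le a\cdot\sqrt\varepsilon\,|\dot u^\varepsilon|\quad\text{a.e.} \tag{4.6}$$
The variable $\Xi=\sup_{\varepsilon\le1}|Y^\varepsilon_T|^2+\int_0^Ta_t^2dt$ is integrable. For integers $n>\mathbb E\Xi$, define $\tau_n=\inf\{t:\mathbb E_t\Xi\ge n\}\wedge T$ and
$$D_n=\Big\{t\le\tau_n,\ \ a_t\le n,\ \ \sup_{\varepsilon\le1}|Z^\varepsilon_t|\le n,\ \ \inf_{\varepsilon\le1/n}|Y^\varepsilon_t|\ge1/n\Big\}.$$
These predictable sets do not depend on $\varepsilon$. Almost surely $\tau_n=T$ for large $n$, so by Step 1 they cover $\{Y^*\ne0\}$ up to a null set.

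For almost every $\varepsilon\le1/n$, (4.6) allows us to apply Lemma 4.2 with $(\eta,\zeta)=\pi^\varepsilon$, $q=\dot u^\varepsilon$ and $b=\sqrt\varepsilon|\dot u^\varepsilon|$. By (4.2),
$$\int_0^{1/n}\|\mathbf 1_{D_n}A\dot u^\varepsilon\|^2d\varepsilon\le C(n,T)\int_0^1\big(\mathbb E|\mathcal L\dot u^\varepsilon|^2+\varepsilon\|\dot u^\varepsilon\|^2\big)d\varepsilon<\infty.$$
Also $\int_{1/n}^1|\dot u^\varepsilon_t|^2d\varepsilon\le na_t^2$. Hence $\varepsilon\mapsto A_tu^\varepsilon_t$ has finite energy a.e. on $\{Y^*\ne0\}$.

**Step 3: Exposures on $\{\rho\ne0\}$.** Apply Lemma 4.2 with $(\eta,\zeta)=(\rho,\zeta^\rho)$, $q=\dot u^\varepsilon$ and $a=b=0$. Define $\tau_n$ from $\Xi=\rho_T^2$, and use the sets $\{t\le\tau_n,\ |\rho_t|\ge1/n,\ |\zeta^\rho_t|\le n\}$. Integrating in $\varepsilon$ as in Step 2 gives finite energy a.e. on $\{\rho\ne0\}$.

By (3.2), the limit of $A_tu^\varepsilon_t$ is $A_tu^\dagger_t$ a.e. on $\mathcal R$. Together with (2.1), this proves (i).

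**Step 4: Convergence of the positions.** Outside one null set, (3.4) holds for $u^\dagger$ and for all rational $\varepsilon>0$. By continuity it then holds for all $\varepsilon>0$. Fix such a point at which (i) and (4.5) also hold. Drop $t$ from the notation and put $v=\Lambda(Au^\dagger)$.

The inequality for $u^\dagger$ gives $\langle\pi^*,A(u^\dagger-u^\varepsilon)\rangle\le0$. Since $Av=Au^\dagger$, the inequality for $u^\varepsilon$ gives
$$\varepsilon\langle u^\varepsilon,u^\varepsilon-v\rangle\le\langle\pi^\varepsilon,A(u^\dagger-u^\varepsilon)\rangle\le\langle\pi^\varepsilon-\pi^*,A(u^\dagger-u^\varepsilon)\rangle.$$
Consequently,
$$|u^\varepsilon|^2\le|v|^2+\frac2\varepsilon\,|\pi^\varepsilon-\pi^*|\,|A(u^\varepsilon-u^\dagger)|. \tag{4.7}$$
The last term tends to zero by (i) and (4.5). Thus $u^\varepsilon$ stays bounded as $\varepsilon\downarrow0$. Every cluster point lies in $K$, has exposure $Au^\dagger$, and has norm at most $|v|$, so it equals $v$. Hence $u^\varepsilon\to v$. By (3.2), $v=u^\dagger$ a.e. on $\mathcal R$. This proves (ii).

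**Step 5: Polyhedra.** At the point fixed in Step 4, $u^\varepsilon=\Lambda(Au^\varepsilon)$ for all $\varepsilon>0$. If $K$ is a polyhedron, then $\Lambda$ is Lipschitz by Lemma 7.1, with a constant that depends on $(t,\omega)$ but not on $\varepsilon$. So (iii) follows from (i), (ii) and (2.1). ∎

**Remark 4.4.** The condition $Y^*\ne0$ is not a bang-bang condition. For a box, convergence of a coordinate is immediate from (4.5) where the corresponding component of $G^*=A^\top\pi^*$ is nonzero. Theorem 4.3 also covers the points of $\mathcal R$ where $G^*=0$. In Section 5.1, for example, $G^*$ vanishes identically.

### 4.2 Bounded market price of risk

**Theorem 4.5.** *Assume (A) and $B=\sigma\theta$ with $\theta$ bounded and predictable. There is a constant $C$, depending only on $T$, $\|r\|_\infty$ and $\|\theta\|_\infty$, with the following properties.*

*(i) If $S\ne\varnothing$, then*
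$$\Big\|\sup_{\varepsilon>0}|u^\varepsilon|\Big\|\le C\|u^\dagger\|,\qquad \lim_{\varepsilon\downarrow0}\Big\|\sup_{\delta\le\varepsilon}|u^\delta-u^\dagger|\Big\|=0.$$

*(ii) If $S\ne\varnothing$ and $\Lambda_t$ is $H_t$-Lipschitz for a positive predictable process $H$, then*
$$\|u^\varepsilon-u^\dagger\|^2\le\mathbb E\int_0^T\min\Big\{1,\frac{C\varepsilon H_t^2}\lambda\Big\}|u^\dagger_t|^2dt.$$

*(iii) If $\Lambda_t$ is $\bar H$-Lipschitz for a constant $\bar H$, then $S\ne\varnothing$ and*
$$\Big\|\sup_{\delta\le\varepsilon}|u^\delta-u^\dagger|\Big\|\le\frac{C\bar H^2}\lambda\,\|u^\dagger\|\,\varepsilon.$$

**Proof.** Choose $\rho$ as in Proposition 3.4(a), so that the market is regular.

**Step 1: A global bound on exposures.** The pair $(x^q,z)$, with $z=\sigma^\top q$, solves the linear BSDE $dx=(rx+\theta^\top z)dt+z^\top dW$. The standard estimate [6] gives $\|z\|^2\le C\,\mathbb E|\mathcal Lq|^2$. Since $\mathbb E[\rho_T\mathcal Lq]=0$, we also have $\mathbb E\rho_T\cdot\mathbb E\mathcal Lq=-\operatorname{Cov}(\rho_T,\mathcal Lq)$. Together these give the classical bound (cf. [4])
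$$\|Aq\|^2\le C\operatorname{Var}(\mathcal Lq),\qquad q\in\mathbb H^2. \tag{4.8}$$

**Step 2: The maximal inequality.** By (4.7) and Cauchy–Schwarz in $\varepsilon$, a.e.,
$$\sup_{\varepsilon>0}|u^\varepsilon_t|^2\le|u^\dagger_t|^2+2\Big(\int_0^\infty|\dot\pi^\varepsilon_t|^2d\varepsilon\Big)^{1/2}\Big(\int_0^\infty|A_t\dot u^\varepsilon_t|^2d\varepsilon\Big)^{1/2}.$$
By (4.4) and (4.8), the $\mu$-integral of the last term is at most $C\lambda\int_0^\infty\operatorname{Var}(\mathcal L\dot u^\varepsilon)d\varepsilon$. Now (4.2) gives the first assertion of (i). The second follows from Theorem 4.3(ii) and dominated convergence.

**Step 3: Variable Lipschitz constant.** Let $q=u^\varepsilon-u^\dagger$. By (3.6) and Theorem 4.3(ii), $|q|\le H|Aq|$. Put $w=\varepsilon+\lambda/(CH^2)$, with $C$ from (4.8). Then (4.8) and (4.3), applied to the parameters $0$ and $\varepsilon$, give
$$\|w^{1/2}q\|^2\le\varepsilon\|q\|^2+\lambda\operatorname{Var}(\mathcal Lq)\le-\varepsilon(u^\dagger,q)\le\varepsilon\|w^{-1/2}u^\dagger\|\,\|w^{1/2}q\|.$$
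Thus $\varepsilon\|q\|^2\le\|w^{1/2}q\|^2\le\varepsilon^2\|w^{-1/2}u^\dagger\|^2$, which implies (ii).

**Step 4: Uniform Lipschitz constant.** By (3.6) and (4.8),
$$\|u^\varepsilon-u^\delta\|^2\le C\bar H^2\operatorname{Var}(X^\varepsilon_T-X^\delta_T).$$
By Lemma 3.2, $u^\varepsilon$ converges in $\mathbb H^2$ and its limit is optimal. So $S\ne\varnothing$. The same inequality and (4.1) give
$$\|\dot u^\varepsilon\|^2\le C\bar H^2\operatorname{Var}(\mathcal L\dot u^\varepsilon)\le C\bar H^2\lambda^{-1}\|u^\dagger\|\,\|\dot u^\varepsilon\|.$$
Since $\sup_{\delta\le\varepsilon}|u^\delta-u^\dagger|\le\int_0^\varepsilon|\dot u^s|\,ds$ a.e., Minkowski's inequality proves (iii). ∎

**Remark 4.6.** When $B=\sigma\theta$, the maps $A_t$ and $\sigma_t^\top$ have the same fibers, so Lemma 7.1 may be applied to $\sigma_t^\top$. Part (iii) therefore holds whenever $\sigma$ is constant, of any rank, and $K_t=\{v:\Gamma v\le h_t\}$ for a constant matrix $\Gamma$. The processes $r,\theta,h$ may be random. This includes all random boxes and the long-only constraint.

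### 4.3 Unattained infimum

If $S=\varnothing$, then $u^\varepsilon$ has no limit in $\mathbb H^2$. It is known that optimizers can exist in larger classes of strategies [2, 3]. The next theorem shows that regularization converges to one.

**Theorem 4.7.** *Assume (A), and let $K_t(\omega)$ be a polyhedron a.e. The set $S$ may be empty.*

*(i) On $\mathcal R$, $u^\varepsilon$ converges in measure to a predictable process $u^*$ with $u^*_t\in K_t$ and $u^*_t=\Lambda_t(A_tu^*_t)$.*

*(ii) If the market is regular, then $\int_0^T(|B_t^\top u^*_t|+|\sigma_t^\top u^*_t|^2)dt<\infty$ a.s. Moreover, $\sup_t|X^\varepsilon_t-X^{u^*}_t|\to0$ in probability, and $J(u^*)=J^*$. Finally, $S\ne\varnothing$ if and only if $u^*\in\mathbb H^2$, in which case $u^*=u^\dagger$.*

**Proof.** Put $q=u^\varepsilon-u^\delta$, $x=x^q$ and $z=\sigma^\top q$. Limits are taken as $\varepsilon,\delta\downarrow0$. Let $(\eta,\zeta)$ be either $\pi^*$ or $(\rho,\zeta^\rho)$, and put $g=\langle B\eta+\sigma\zeta,q\rangle$.

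**Step 1: The drift in (3.3) is small.** For the second pair, $g=0$. For the first, the portfolio $u^\delta+q\mathbf 1_{\{g<0\}}$ is admissible. Inserting it in (3.7) gives
$$\mathbb E\int_0^Tg_t^-\,dt\le\mathbb E[Y^*_T(X^\delta_T-\xi^*)]\longrightarrow0.$$
Exchanging $\varepsilon$ and $\delta$ shows that $g\to0$ in $L^1(\mu)$.

**Step 2: The exposures are Cauchy.** Step 1 and Lemma 3.2 give $\mathbb E|N_T|\to0$ in (3.3). By Doob's inequality, $\sup_t|N_t|\to0$ in probability. Stopping $|N|$ at a level $c$ shows that
$$\mathbb P(\langle N\rangle_T>\alpha)\le\mathbb P(\sup_t|N_t|\ge c)+c^2/\alpha.$$
Thus $\sup_t|\eta_tx_t|$ and $\int_0^T|\eta z+x\zeta|^2dt$ tend to zero in probability. The identities
$$\eta^2z=\eta(\eta z+x\zeta)-(\eta x)\zeta,\qquad \eta^3B^\top q=\eta^2g-\zeta^\top(\eta^2z)$$
now yield
$$\int_0^T\big(|\eta^2z|^2+|\eta^3B^\top q|\big)dt\longrightarrow0\quad\text{in probability}. \tag{4.9}$$
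Hence $Au^\varepsilon$ converges in measure on $\mathcal R$ to some $w^*$.

**Step 3: The limit portfolio.** Every sequence $\varepsilon_n\downarrow0$ has a subsequence along which $Au^{\varepsilon_n}\to w^*$ a.e. on $\mathcal R$. By Lemma 7.1, $A_tK_t$ is closed and $\Lambda_t$ is continuous. So $w^*_t\in A_tK_t$, and (3.6) gives $u^{\varepsilon_n}_t\to u^*_t:=\Lambda_t(w^*_t)$ along the subsequence. This proves (i).

**Step 4: Regular markets.** Choose the pair with $\inf_t|\eta_t|>0$ a.s. By (4.9), $B^\top u^\varepsilon\to B^\top u^*$ in $L^1(0,T)$ and $\sigma^\top u^\varepsilon\to\sigma^\top u^*$ in $L^2(0,T)$, both in probability. The wealth processes therefore converge uniformly in probability. Thus $X^{u^*}_T=\xi^*$ and $J(u^*)=J^*$. If $u^*\in\mathbb H^2$, then $u^*\in S$. If $S\ne\varnothing$, then $u^*=u^\dagger$ by (3.2). ∎

In particular, Theorem 4.7 applies to the unconstrained market $\sigma_t=t$, $B_t=\theta t$ of [16, Example 4.9], where $S=\varnothing$.

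## 5 Models showing sharpness

### 5.1 One risky asset with small volatility

Let $T=\lambda=m=d=1$, $r=0$ and $K=[0,\infty)$. Let $\sigma_t\in(0,1]$ be deterministic and $B_t=\sigma_t^2$. The market price of risk $\theta=\sigma$ is bounded, so the market is regular.

**Proposition 5.1.** *In this model $S$ is a single point, and*
$$\|u^\varepsilon-u^\dagger\|^2\ge\int_0^1\Big(\frac\varepsilon{\sigma_t^2+\varepsilon}\Big)^2dt. \tag{5.1}$$
*Let $\varphi:(0,1]\to(0,\infty)$. In each of the following cases, $\sigma$ can be chosen so that the stated conclusion holds as $\varepsilon\downarrow0$.*

*(a) If $\varphi(\varepsilon)\to0$, then $\limsup\|u^\varepsilon-u^\dagger\|/\varphi(\varepsilon)=\infty$.*

*(b) If $\varphi(\varepsilon)=o(\sqrt\varepsilon)$, then $\limsup|u^\varepsilon_t-u^\dagger_t|/\varphi(\varepsilon)=\infty$ a.e. on $(\frac12,1]\times\Omega$.*

*(c) If $\varphi$ is nondecreasing and $\int_0^1\varphi(\varepsilon)^2\varepsilon^{-2}d\varepsilon<\infty$, then $|u^\varepsilon-u^\dagger|/\varphi(\varepsilon)\to\infty$ in measure on $(\frac12,1]\times\Omega$.*

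**Proof.**

**Step 1: Explicit solution.** For $\varepsilon\ge0$, let $p=p^\varepsilon$ solve the Riccati equation
$$\frac{dp_t}{dt}=\sigma_t^2\alpha_tp_t,\qquad p_1=1,\qquad \alpha_t=\frac{\sigma_t^2p_t}{\sigma_t^2p_t+\varepsilon}.$$
Since $0<\alpha\le1$, with equality for $\varepsilon=0$, we have $e^{-1}\le p^0\le p^\varepsilon\le1$. Let
$$d\chi=-\alpha\chi(\sigma^2dt+\sigma\,dW),\qquad \chi_0=1/p_0.$$
The portfolio $u=\alpha\chi>0$ has wealth $X=x_0+\chi_0-\chi$. By Itô's formula, $(Y,Z)=(-p\chi,\ \sigma p\alpha\chi)$ is an adjoint pair with $\mathbb EY_t=-1$. Hence $Y_1=X_1-\mathbb EX_1-1$. Also $BY+\sigma Z+\varepsilon u=0$.

By Lemma 3.1, $u=u^\varepsilon$ for $\varepsilon>0$, and $u\in S$ for $\varepsilon=0$. Uniqueness in $S$ follows from (3.5) and (4.8). Since $\mathbb E\chi_t=1/p_t$,
$$\mathbb Eu^\dagger_t-\mathbb Eu^\varepsilon_t\ge\frac1{p^0_t}-\frac{\sigma_t^2}{\sigma_t^2p^0_t+\varepsilon}\ge\frac\varepsilon{\sigma_t^2+\varepsilon}.$$
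This proves (5.1).

**Step 2: Choice of the volatility.** Given $a_k\ge0$ with $\sum_ka_k\le\frac12$, put $\sigma^2=2^{-k}$ on disjoint intervals of lengths $a_k$ in $[0,\frac12]$. Put $\sigma=1$ elsewhere. By (5.1), $\|u^{2^{-k}}-u^\dagger\|^2\ge a_k/4$.

For $t>\frac12$ and $2^{-k-1}<\varepsilon\le2^{-k}$, the variable $\log(u^\varepsilon_t/u^\dagger_t)$ is Gaussian with variance
$$s^2=\int_0^t\sigma_\tau^2(1-\alpha_\tau)^2d\tau\ge2^{-k}a_k/9.$$
The bound on the Gaussian density gives
$$\mathbb P\big(|u^\varepsilon_t/u^\dagger_t-1|\le x\big)\le2x/s\qquad\text{for }0<x\le\tfrac12. \tag{5.2}$$

**Step 3: Conclusion.** For every positive summable sequence $(b_k)$, we can choose $(a_k)$ as above with $a_k/b_k\to\infty$. If only $b_k\to0$, we can do so along a subsequence.

Taking $b_k=\varphi(2^{-k})^2$ proves (a). For (b) and (c), take $b_k=2^k\varphi(2^{-k})^2$. In case (c) this sequence is summable and $\varphi(\varepsilon)/s\le3(b_k/a_k)^{1/2}\to0$. The claim follows from (5.2) and $u^\dagger>0$. In case (b) the same argument gives divergence in measure along a subsequence of $(2^{-k})$, and hence a.e. along a further subsequence. ∎

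Parts (b) and (c) show that neither estimate in Theorem 4.3(iii) can be improved. The model also tests Theorem 4.5, with $H=1/\sigma$. For $\sigma\equiv1$, (5.1) shows that the order $\varepsilon$ in part (iii) is attained. For $\sigma_t=t^a$ with $a>\frac12$, part (ii) and (5.1) give the same order, $\|u^\varepsilon-u^\dagger\|\asymp\varepsilon^{1/(4a)}$.

### 5.2 Curved constraints

**Example 5.2.** Let $m=2$, $r=0$, $\sigma=0$, $B=(1,0)^\top$, and for an integer $k\ge2$ let
$$K=\{(x,y):0\le y\le1,\ -1\le x\le-(1-y)^k\}.$$
The unique optimizer is $u^\dagger=(0,1)$. We have $Y^*=-1$, so the market is regular. By Lemma 3.1, $u^\varepsilon=\operatorname{Proj}_K(B/\varepsilon)=(-s^k,1-s)$, where $ks^{k-1}(1+\varepsilon s^k)=\varepsilon(1-s)$. Thus $|u^\varepsilon-u^\dagger|\asymp\varepsilon^{1/(k-1)}$. No positive power of $\varepsilon$ is a pointwise rate for all convex constraints.

### 5.3 Divergence off the regular set

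**Theorem 5.3.** *There is a market satisfying (A), with $T=2$, $m=2$, $d=1$, $r=0$ and $S\ne\varnothing$, in which each $K_t(\omega)$ is a product of closed, possibly unbounded, intervals, and*
$$\limsup_{\varepsilon\downarrow0}|u^\varepsilon_t|=\infty\quad\text{a.e. on }(1,2]\times M$$
*for an event $M$ of positive probability.*

The proof is in Section 7.1. In this market $u^\varepsilon$ converges in $\mathbb H^2$ by (3.2), so Theorem 4.3(ii) does not follow from strong convergence alone.

## 6 Conclusion

When an optimizer exists, regularized mean-variance portfolios under pointwise convex constraints converge almost everywhere on the regular set. For polyhedral constraints they do so at the optimal rate $o(\sqrt\varepsilon)$, however the volatility degenerates. A bounded market price of risk adds a maximal inequality and, for Lipschitz allocation maps, explicit mean-square rates. In regular markets with polyhedral constraints and finite value, regularization selects a limit portfolio even without a square-integrable optimizer. Almost everywhere convergence off the regular set fails in general and remains open for uniformly bounded boxes.

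## 7 Appendix

### 7.1 Proof of Theorem 5.3

Before time $1$, positions switch on in a prescribed order as $\varepsilon$ decreases. After time $1$, a riskless asset offsets the resulting error in wealth. The order is chosen so that this error is unbounded along almost every surviving path. We take $\lambda=1$ and $x_0=0$.

**Step 1: The adjoint process.** Let $I_1,I_1',I_2,I_2',\dots$ be consecutive left-open intervals filling $(0,1)$, with $|I_n|=|I_n'|=2^{-n-1}$. Put
$$L_n=4^n,\qquad \delta_n=16^{-L_n},\qquad \gamma_n=\delta_n^{\,2^{L_n+1}}.$$
Then $\gamma_1\le\frac12$ and $\gamma_{n+1}\le\gamma_n^2$. Let $F_n$ be an event of probability $\gamma_n^{12}$ determined by the increment of $W$ over $I_n'$. Put $M_n=\bigcap_{j<n}F_j^c$ and $M=\bigcap_nM_n$. Then $\mathbb P(M_n\setminus M)\le2\gamma_n^{12}$, and in particular $\mathbb P(M)>0$. Define
$$\eta=-c_0\sum_n\gamma_n^{-5}\mathbf 1_{M_n\cap F_n}\in L^2,$$
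with $c_0>0$ chosen so that $\mathbb E\eta=-1$. The adjoint pair with terminal value $\eta$ vanishes on $(1,2]\times M$. On $I_n\times M_n$ it equals $(-y_n,0)$, where $y_n=-\mathbb E[\eta\,|\,M_n]$ satisfies
$$y_1=1,\qquad c_0\gamma_n^7\le y_n\le2c_0\gamma_n^7,\qquad y_{n+1}\le\gamma_ny_n. \tag{7.1}$$

**Step 2: The market.** Split $I_n$ into $L=L_n$ equal subintervals, with Brownian increments $\Delta_1,\dots,\Delta_L$. Put $s_i=\mathbf 1_{\{\Delta_i\le0\}}$ and
$$k_i=\sum_{j<i}s_j2^{L-j}+2^{L-i}\in\{1,\dots,2^L-1\}.$$
The number $k_i$ is known at the start of the $i$th subinterval. Let $\mathcal T=\bigcup_n(I_n\times M_n)$. The first asset is specified as follows.

- On $\mathcal T$ its volatility is $1$ and the position lies in $[0,2]$. Its excess return is $b_t=\delta_n^{2k_i}$ on the $i$th subinterval of $I_n$.
- On $(1,2]\times M$ its volatility is $0$, its excess return is $1$, and the position is unrestricted.
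- Elsewhere its coefficients and the position are zero.

The second asset has excess return $0$ and volatility $1$, and its position is fixed at a process $\phi$. Let $\bar u=(2\cdot\mathbf 1_{\mathcal T},\phi)$. By martingale representation, we can choose $\phi\in\mathbb H^2$, vanishing after time $1$, so that $X^{\bar u}_T-\mathbb EX^{\bar u}_T-1=\eta$.

For an admissible $u=(u_1,\phi)$, write
$$q=(u_1-2)\mathbf 1_{\mathcal T}\in[-2,0],\qquad x=\int_0^1q\,(b\,dt+dW),\qquad v=\int_1^2u_{1,t}\,dt.$$
Put $g=y_nb$ on $I_n\times M_n$. By (3.5),
$$J(u)-J(\bar u)=\int_{\mathcal T}g|q|\,d\mu+\tfrac12\operatorname{Var}(x+v). \tag{7.2}$$
Thus $\bar u\in S$, and (A) holds.

Replacing $u_1$ on $(1,2]$ by $\mathbb E_1v$ increases neither (7.2) nor the norm. By uniqueness, $u^\varepsilon_1$ therefore equals an $\mathcal F_1$-measurable variable $v^\varepsilon$ on $(1,2]$. For portfolios of this form,
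$$\|u\|^2=\|\phi\|^2+e(u),\qquad e(u)=\int_{\mathcal T}(2+q)^2d\mu+\mathbb Ev^2.$$

**Step 3: Separation of scales.** Fix $n\ge2$ and an integer $0\le l<2^{L_n}$. Put $\delta=\delta_n$ and $\varepsilon=\varepsilon_{n,l}=y_n\delta^{2l+1}$. Then $\varepsilon\le\delta$ and $\gamma_ny_n\le\delta\varepsilon$. Constants $C$ below do not depend on $n$ or $l$.

Let $\mathcal T_-$ consist of the part of $I_n\times M_n$ where $k_i>l$, together with all $I_j\times M_j$ for $j>n$. Let $\mathcal T_+=\mathcal T\setminus\mathcal T_-$. On $I_j\times M_j$ we have $y_{j+1}\le\gamma_jy_j\le g\le y_j$. Using (7.1), we obtain
$$g\ge\varepsilon/\delta\ \text{ on }\mathcal T_+,\qquad g\le\delta\varepsilon\ \text{ and }\ b\le\delta\ \text{ on }\mathcal T_-. \tag{7.3}$$

Consider the competitor $\hat u$ with $\hat q=-\mathbf 1_{\mathcal T_-}$ and constant position $\hat v=-\hat x\mathbf 1_M$ on $(1,2]$. The variable $\hat x$ vanishes off $M_n$, and $\mathbb E\hat x^6\le C$. By Hölder's inequality,
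$$\operatorname{Var}(\hat x+\hat v)\le\mathbb E[\hat x^2\mathbf 1_{M_n\setminus M}]\le C\gamma_n^8\le C\delta\varepsilon.$$
Hence $J(\hat u)-J^*\le C\delta\varepsilon$. By Itô's isometry and (7.3), $e(\hat u)\le4\mu(\mathcal T_+)+2\mu(\mathcal T_-)+C\delta$. Optimality of $u^\varepsilon$ now gives
$$J(u^\varepsilon)-J^*\le C\varepsilon,\qquad e(u^\varepsilon)\le4\mu(\mathcal T_+)+2\mu(\mathcal T_-)+C\delta. \tag{7.4}$$

**Step 4: The late position.** Let $q,x,v$ belong to $u^\varepsilon$, and put $h=\int\mathbf 1_{\mathcal T_-}q\,dW$. From (7.2)–(7.4) and $|q|\le2$,
$$\int_{\mathcal T_+}|q|\,d\mu\le C\delta,\qquad \operatorname{Var}(x+v)\le C\delta,\qquad \mathbb E|x-h|^2\le C\delta.$$
On the fixed event $F_1$ we have $v=h=0$. Therefore
$$\mathbb P(F_1)\,|\mathbb E(x+v)|^2\le2\operatorname{Var}(x+v)+2\,\mathbb E|x-h|^2\le C\delta.$$
It follows that $\mathbb E|v+h|^2\le C\delta$, and so $\mathbb Ev^2\ge\int_{\mathcal T_-}q^2d\mu-C\sqrt\delta$. Since $(2+q)^2+q^2=2+2(1+q)^2$,
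$$e(u^\varepsilon)\ge4\mu(\mathcal T_+)+2\mu(\mathcal T_-)+2\int_{\mathcal T_-}(1+q)^2d\mu-C\sqrt\delta.$$
Comparison with (7.4) gives $\int_{\mathcal T_-}(1+q)^2d\mu\le C\sqrt\delta$. Consequently,
$$\mathbb E\big|v^{\varepsilon_{n,l}}-U_{n,l}\big|^2\le C\sqrt{\delta_n},\qquad U_{n,l}:=\int\mathbf 1_{\mathcal T_-}dW. \tag{7.5}$$

**Step 5: Divergence.** Since $\sum_n2^{L_n}\sqrt{\delta_n}<\infty$, (7.5) implies $\max_l|v^{\varepsilon_{n,l}}-U_{n,l}|\to0$ a.s.

For $\omega\in M$, choose $l=\sum_{j\le L}s_j2^{L-j}$ in the $n$th block. Then $k_i>l$ exactly when $s_i=0$. For this $l$,
$$U_{n,l}=\sum_{i=1}^{L_n}\Delta_i^++\sum_{j>n}\int_{I_j}dW.$$
The second sum tends to zero a.s. The first has variance at most $2^{-n-1}$, and its mean is a positive constant times $2^{n/2}$. It therefore tends to infinity a.s. Thus $\max_lv^{\varepsilon_{n,l}}\to\infty$ a.s. on $M$, while $\max_l\varepsilon_{n,l}\le\delta_n\to0$. ∎

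### 7.2 Least-norm allocation on a polyhedron

The following is a special case of Yen's theorem [14]. We include a proof to exhibit the constant.

**Lemma 7.1.** *Let $K=\{v:\Gamma v\le h\}$ be nonempty and let $A$ be a matrix. For a set $I$ of rows of $\Gamma$, let $Q_I$ be the matrix formed by the rows of $A$ and $\Gamma_I$, with pseudoinverse $Q_I^+$. Then $AK$ is closed, and $\Lambda(w)=\arg\min\{|v|:v\in K,\ Av=w\}$ is Lipschitz on $AK$ with constant $\max_I\|Q_I^+\|_{\mathrm{op}}$. This constant does not depend on $h$.*

**Proof.** Linear images of polyhedra are polyhedra, so $AK$ is closed. Let $V_I$ be the set of $w$ for which there are $v\in K$, a vector $p$ and a vector $\nu\ge0$ with
$$Av=w,\qquad \Gamma_Iv=h_I,\qquad v=A^\top p-\Gamma_I^\top\nu.$$
Each $V_I$ is a polyhedron. These are the Karush–Kuhn–Tucker conditions, so the sets $V_I$ cover $AK$ and $v=\Lambda(w)$. Since $v$ lies in the range of $Q_I^\top$, we have $\Lambda(w)=Q_I^+(w,h_I)$ on $V_I$.

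A segment in $AK$ is covered by its finitely many intersections with the sets $V_I$, each of which is a closed interval. Adding the Lipschitz bounds along the segment proves the claim. ∎

## References

[1] H. Attouch and R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* 128 (1996), 519–540.

[2] A. Černý and J. Kallsen, On the structure of general mean-variance hedging strategies, *Ann. Probab.* 35 (2007), 1479–1531.

[3] C. Czichowsky and M. Schweizer, Convex duality in mean-variance hedging under convex trading constraints, *Adv. Appl. Probab.* 44 (2012), 1084–1112.

[4] F. Delbaen, P. Monat, W. Schachermayer, M. Schweizer and C. Stricker, Weighted norm inequalities and hedging in incomplete markets, *Finance Stoch.* 1 (1997), 181–227.

[5] F. Delbaen and W. Schachermayer, The variance-optimal martingale measure for continuous processes, *Bernoulli* 2 (1996), 81–105.

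[6] N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997), 1–71.

[7] Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, *SIAM J. Control Optim.* 44 (2005), 444–466.

[8] C. Labbé and A. J. Heunis, Convex duality in constrained mean-variance portfolio optimization, *Adv. Appl. Probab.* 39 (2007), 77–104.

[9] A. Neubauer, Tikhonov-regularization of ill-posed linear operator equations on closed convex sets, *J. Approx. Theory* 53 (1988), 304–320.

[10] A. M. Olevskii, *Fourier Series with Respect to General Orthogonal Systems*, Springer, 1975.

[11] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.

[12] J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, *SIAM J. Control Optim.* 54 (2016), 2274–2308.

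[13] N. von Daniels, Tikhonov regularization of control-constrained optimal control problems, arXiv:1704.05797.

[14] N. D. Yen, Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, *Math. Oper. Res.* 20 (1995), 695–708.

[15] F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear–quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.

[16] L. Zhang and X. Li, A regularized BSDE method for constrained mean-variance portfolio selection, arXiv:2611.36038.

[17] X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, *Appl. Math. Optim.* 42 (2000), 19–33.
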